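# Sample-Optimal Independence and K-Sample Tests under the $\mathcal A_k$ Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence testing asks whether the joint law of $d$ real variables equals the product of its marginals. When nothing is assumed about the law, dependence can be measured by the $\mathcal A_k$ distance, the largest total discrepancy on $k$ disjoint axis-parallel boxes. Earlier results leave the exponent of $k$ in the sample complexity between $4/5$ and $6/7$, and give an exponent of $1/\varepsilon$ that is doubly exponential in $d$. We prove that in every fixed dimension $d\ge2$ the sample complexity is
$$\Theta\Big(k^{4/5}/\varepsilon^{6/5}+\sqrt{k\log^{d-1}(2k)}\,/\varepsilon^{2}\Big).$$
A distribution-free rank test attains this bound. The same method settles, up to constant factors, $K$-sample testing under the $\mathcal A_k$ distance and independence testing in contingency tables with unknown cut points.

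## 1 Introduction

Suppose we observe $n$ i.i.d. points from an unknown law $P$ on $\mathbb R^d$, and let $Q$ be the product of its $d$ marginals. The independence problem is
$$H_0:P=Q,\qquad H_A:P\ne Q.$$
Hoeffding's test [14], distance covariance [20] and the Hilbert–Schmidt independence criterion [11, 17] detect very general forms of dependence. However, no test has uniform power against all laws that are far from $Q$ in total variation [21], so minimax results usually assume a smooth density [1, 3].

Another approach leaves $P$ unrestricted and changes the distance. For a signed measure $\nu$, define
$$\|\nu\|_{\mathcal A_k}=\sup\sum_{i=1}^k|\nu(R_i)|,$$
where the supremum is over disjoint boxes $R_1,\dots,R_k$, a box being a product of intervals. The problem becomes
$$H_0:P=Q,\qquad H_A:\|P-Q\|_{\mathcal A_k}\ge\varepsilon. \tag{1}$$
This covers any dependence that a decision tree with $k$ leaves can reveal. See [4] for testing against general classes of distinguishers and its uses in learning.

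For discrete variables on known alphabets, the sample complexity of independence testing was determined in [5], following [2, 15]. For (1), the best available bounds come from two-sample testing. On the line, Diakonikolas, Kane and Nikishkin [8] proved that two-sample testing under the $\mathcal A_k$ distance takes $\Theta(k^{4/5}/\varepsilon^{6/5}+\sqrt k/\varepsilon^2)$ observations, which gives a lower bound for (1). In $\mathbb R^d$, Diakonikolas, Kane and Liu [6] gave a two-sample test using $O_d(k^{6/7}\log^{3d}(k)/\varepsilon^{\alpha_d})$ observations, where $\alpha_d=O(d^22^{2^{d+1}})$. Applied to $P$ and $Q$, it gives an upper bound for (1). They also showed that $6/7$ is the optimal two-sample exponent already for $d=2$, so a better general two-sample test cannot close the gap.

A related problem concerns $K$ laws $P_1,\dots,P_K$ on the line, with average $\bar P$. In the sampling model of [15], each observation consists of a uniform label $a\in\{1,\dots,K\}$ and a draw from $P_a$. The hypotheses are
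$$H_0:P_1=\dots=P_K,\qquad H_A:\frac1K\sum_{a=1}^K\|P_a-\bar P\|_{\mathcal A_k}\ge\varepsilon. \tag{2}$$

In this paper, we determine the sample complexity of (1) and (2) up to constant factors. For (1), the exponent of $k$ is $4/5$ in every fixed dimension, so independence is polynomially easier than multivariate two-sample testing. We also treat alternatives witnessed by a contingency table with unknown cut points, which partition-based methods [13, 18] are designed to find. To our knowledge, these rates are new, apart from the cases that reduce to [8]. All proofs are in the appendix.

## 2 Method and Theory

We first fix the terminology and reduce to uniform marginals. We then describe the test and state its guarantees.

### 2.1 Review of Distances and Kernel Measures

The *sample complexity* of a problem is the least $n$ for which some test has both error probabilities at most $1/3$ for all laws under the two hypotheses. We write $\nu=P-Q$.

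The *table distance* $\|\nu\|_{k_1\times\dots\times k_d}$ is the supremum of $\sum_R|\nu(R)|$ over product partitions that cut axis $j$ into at most $k_j$ intervals.

For a positive semidefinite kernel $\kappa$, the squared maximum mean discrepancy [12] between $P$ and $Q$ is $\iint\kappa\,d\nu\,d\nu$. For a product kernel, this is the $d$-variable Hilbert–Schmidt criterion [17]. Our kernels are sums of product kernels built from order statistics.

### 2.2 Population Transformation

Let $X\sim P$, let $F_j$ be the distribution function of $X_j$, and let $W_1,\dots,W_d$ be independent uniform variables, independent of $X$. Set
$$U_j=F_j(X_j-)+W_j\{F_j(X_j)-F_j(X_j-)\}.$$
Then $U_j$ is uniform on $[0,1]$ and $X_j=F_j^{-1}(U_j)$ almost surely [19].

This transformation preserves independence. Since $F_j^{-1}$ is monotone, intervals pull back to intervals, so none of our distances decreases. The variables $U_j$ are not observed, but their ranks are the ranks of the $X_j$ with ties broken at random. When analyzing a rank test, we may therefore assume that $P$ has uniform marginals and that $Q$ is Lebesgue measure on $[0,1]^d$.

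For (2), let $P$ be the joint law of an observation and its label. The $K$ laws coincide exactly when these two variables are independent [16, Theorem 1]; see also [5, 15] for discrete data. Quantitatively,
$$\nu(I\times\{a\})=\{P_a(I)-\bar P(I)\}/K. \tag{3}$$
In this case we transform only the observation.

### 2.3 Sample Method

The test for (1) is as follows.

- **Input:** $n$ observations, the integer $k$, and a level $\alpha$. Let $N=2^L$ be the largest power of two not exceeding $n/(2d+1)$. Break ties at random.

- **Random Grid:** For each axis, use $N-1$ fresh observations to cut it into $N$ consecutive *cells*. Group the cells into $2^r$ consecutive runs with equally many cells, and call these the *dyadic intervals* of depth $r$. A *shape* is a vector $s\in\{0,\dots,L\}^d$, and $|s|=\sum_js_j$. Let $\mathcal D_s$ be the partition into *dyadic boxes* whose $j$th side has depth $s_j$.

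- **Kernels:** With $w(u)=\prod_j(1+u_j)^2$, define
$$\kappa_t(x,y)=\sum_{s\ge t}w(s-t)\sum_{B\in\mathcal D_s}1_B(x)1_B(y),\qquad \kappa_{\mathcal F}=\sum_{t\in\mathcal F}\kappa_t.$$
Use $d+1$ families $\mathcal F$ of shapes. The first is $\mathcal F_\ell=\{t:|t|=\ell\}$, where $\ell=\min(\lceil\log_2k\rceil,2L)$. The others are the singletons $\{Le_j\}$, where $e_j$ is the $j$th unit vector.

- **Dependence Measures:** Take fresh observations $Z_1,\dots,Z_N$. Form $Z'_1,\dots,Z'_N\sim Q$ by taking each coordinate from a different fresh observation. For each kernel $\kappa=\kappa_{\mathcal F}$, compute
$$T_{\mathcal F}=\binom N2^{-1}\sum_{a<b}\{\kappa(Z_a,Z_b)+\kappa(Z'_a,Z'_b)-\kappa(Z_a,Z'_b)-\kappa(Z'_a,Z_b)\},$$
$$V_{\mathcal F}=\binom N2^{-1}\sum_{a<b}\kappa(Z_a,Z_b)^2.$$

- **Output:** Reject if any of these $2d+2$ statistics exceeds its upper $\alpha/(2d+2)$ quantile under the uniform law on $[0,1]^d$.

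The statistics depend only on ranks, so the test has level at most $\alpha$ under every product law. They can be computed from dyadic box counts in time $n\log^{O(d)}n$. The statistic $V_{\mathcal F}$ detects the alternatives under which $T_{\mathcal F}$ has a large variance.

### 2.4 Sample Properties

Below, $\varepsilon\le\varepsilon_0(d)$, and implied constants depend only on $d$. The upper bounds hold for any fixed error probabilities, with constants depending on them. The lower bounds hold even if the alternative is $\varepsilon$-far from every product law.

**Theorem 1.** *For $d\ge2$ and $k\ge1$, the sample complexity of (1) is*
$$\Theta\left(\frac{k^{4/5}}{\varepsilon^{6/5}}+\frac{\sqrt{k\log^{d-1}(2k)}}{\varepsilon^2}\right),$$
*and the test of Section 2.3 attains it.*

The proof splits each witnessing box into a core aligned with the grid, faces that are unresolved in one coordinate, and corners that are unresolved in at least two. The cores give the second term and the faces give the first. Two arbitrary laws can hide their whole difference in the corners, but a product law gives the corners mass only $O(k/n^2)$. This explains the gain over two-sample testing.

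The value of $k$ need not be known.

**Corollary 1.** *There is a level-$\alpha$ rank test, depending on neither $k$ nor $\varepsilon$, that solves (1) with $O(k^{4/5}/\varepsilon^{6/5}+\sqrt{k\log^{d+1}(2k)}/\varepsilon^2)$ observations. Its power tends to one under every dependent law.*

Other choices of shapes give the optimal rates for the remaining problems.

**Theorem 2.** *For $k,K\ge2$, the sample complexity of (2) is*
$$\Theta\left(\frac{k^{4/5}K^{1/5}}{\varepsilon^{6/5}}+\frac{\sqrt{kK}}{\varepsilon^2}\right). \tag{4}$$

**Theorem 3.** *Let $k_1\ge\dots\ge k_d\ge2$, and put $k=k_1$ and $K=k_2\cdots k_d$. The sample complexity of testing $P=Q$ against $\|P-Q\|_{k_1\times\dots\times k_d}\ge\varepsilon$ is given by (4).*

Several ingredients come from earlier work. Testing at multiple resolutions appears in [7], dyadic covers of boxes in [10], and their use on a sampled grid in [6]. The cubic signal behind the exponent $4/5$ was found on the line in [8]. Our lower bounds adapt the heavy and light sites of [5, 8], the random rescaling of [9, 6], and the random checkerboards of [10]. The main new step is Lemma 3, which controls all faces without a logarithmic loss.

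The uniformity lower bound of [10] is quoted in [6] with exponent $d-1$ on the logarithm. We do not use that statement. Our calculation gives $(d-1)/2$, and Theorem 1 shows that this is optimal for alternatives with uniform marginals.

## 3 Examples

We give four analytical consequences and report no numerical experiments.

1. **Tree-structured dependence.** Suppose $dP/dQ$ is constant on the leaves of an unknown decision tree with $k$ leaves. Then $\|\nu\|_{\mathcal A_k}=\|\nu\|_1$, so Theorem 1 gives a test in total variation for arbitrary marginals.

2. **Structured collections.** Suppose the $P_a$ have piecewise polynomial densities of degree $r$ on $m$ common, unknown intervals. Theorem 2 with $k=O(m(r+1))$ gives a $K$-sample test in average total variation.

3. **Unknown cut points.** With known cut points, the table problem takes $\Theta(k^{2/3}K^{1/3}/\varepsilon^{4/3}+\sqrt{kK}/\varepsilon^2)$ observations [5]. By Theorem 3, not knowing them costs only a constant factor for $k\times k$ tables. For $k\times2$ tables and fixed $\varepsilon$, it costs a factor $k^{2/15}$.

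4. **Vector-valued variables.** Theorem 1 does not extend to independence between a planar vector and a scalar. Label two planar laws by a fair bit and apply (3). The two-sample lower bound of [6] then requires $\Omega(k^{6/7})$ observations for small fixed $\varepsilon$.

# Appendix

## A Proofs of the Upper Bounds

Fix an arbitrarily small $\eta>0$. Constants $C,c$ depend only on $d,\alpha,\eta$. We assume uniform marginals, so interval endpoints can be ignored.

### A.1 The Grid

To cover all three theorems, we allow axis $j$ to have $N_j=2^{L_j}$ cells, cut by $N_j-1$ fresh observations, where $4\le N_j\le N$. Shapes then satisfy $0\le s_j\le L_j$.

In problem (2), the second axis is deterministic. Its cells are the labels, padded with labels of mass zero to $2^{L_2}$ cells, where $L_2=\lceil\log_2K\rceil$. There we use only shapes with $s_2=L_2$.

On a random axis, call a dyadic interval of depth $L_j-1$ a *block*. Each block $J$ consists of two cells separated by a point $x_J$. We use three facts.

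**(G1)** $\mathbb E\sum_{B\in\mathcal D_s}Q(B)^2\le2^{d-|s|}$, and the same bound holds on any subset of the axes.

Indeed, the length of a run of $r$ cells has second moment $r(r+1)/\{N_j(N_j+1)\}\le2(r/N_j)^2$, and the axes are independent. On the label axis, use $1/K\le2\cdot2^{-L_2}$.

**(G2)** The block containing a fixed point has expected length at most $4/N_j$. Also $\mathbb E\sum_J|J|^4\le60N_j^{-3}$.

The block extends no farther than the second grid point on either side of the fixed point, and each extension has expected length at most $2/N_j$. The second claim follows from $|J|\sim\mathrm{Beta}(2,N_j-2)$.

**(G3)** Given the blocks, the points $x_J$ are independent and uniform in their blocks.

This holds because uniform order statistics have a constant joint density.

Every interval $I$ is the disjoint union of its *core*, which is the union of the blocks contained in $I$, and at most two *stubs*. Each stub lies in a block that contains an endpoint of $I$.

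For a family $\mathcal F$ of shapes with a common value $|t|=\ell$, define
$$\|\nu\|_t^2=\sum_{s\ge t}w(s-t)\sum_{B\in\mathcal D_s}\nu(B)^2,\qquad \|\nu\|_{\mathcal F}^2=\sum_{t\in\mathcal F}\|\nu\|_t^2,\qquad \sigma_{\mathcal F}^2=|\mathcal F|2^{-\ell}.$$

### A.2 What the Statistics Detect

**Lemma 1.** *Suppose $\sup\kappa_{\mathcal F}\le CN\sigma_{\mathcal F}$. There is a constant $C_*$ such that, with probability at least $1-\eta$, either $T_{\mathcal F}$ or $V_{\mathcal F}$ exceeds its threshold, or*
$$\|\nu\|_{\mathcal F}^2\le C_*\sigma_{\mathcal F}/N. \tag{5}$$

*Proof.* Drop the subscript $\mathcal F$. Put $\rho_P^2=\iint\kappa^2\,dP\,dP$, and define $\rho_Q$ likewise.

Two points share a box of both $\mathcal D_s$ and $\mathcal D_{s'}$ exactly when they share a box of $\mathcal D_{s\vee s'}$. Write $s=t+u$ and $s'=t'+u'$, with $t,t'\in\mathcal F$ and $u,u'\ge0$. Then $|s\vee s'|$ is at least each of $\ell+|u|$, $\ell+|u'|$ and $\ell+\|t-t'\|_1/2$. Averaging these three bounds and using (G1) gives
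$$\mathbb E\rho_Q^2\le2^{d-\ell}\sum_{t,t'\in\mathcal F}2^{-\|t-t'\|_1/6}\Big(\sum_{u\ge0}w(u)2^{-|u|/3}\Big)^2\le C\sigma^2. \tag{6}$$

Next consider a U-statistic $U$ of $N$ i.i.d. variables with kernel $h(x,y)=\langle\phi(x),\phi(y)\rangle$. Let $\theta=\mathbb Eh$, $\rho^2=\mathbb Eh^2$ and $\Sigma=\mathbb E\phi\phi^{\top}$. Then $\theta=\|\mathbb E\phi\|^2$ and $\rho=\|\Sigma\|_{\mathrm F}$. The first projection of $h$ has second moment $(\mathbb E\phi)^\top\Sigma(\mathbb E\phi)\le\rho\theta$. The usual variance formula therefore gives
$$\operatorname{Var}U\le4\rho\theta/N+4\rho^2/N^2. \tag{7}$$

Given the grid, (7) applies to both statistics.

- For $T$, we have $\theta=\|\nu\|_{\mathcal F}^2$ and $\rho\le2(\rho_P+\rho_Q)$. Here we use $\iint\kappa^2\,dP\,dQ\le\rho_P\rho_Q$, which holds because $\kappa^2$ is positive semidefinite.
- For $V$, we have $\theta=\rho_P^2$ and $\rho\le\rho_P\sup\kappa$.

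Under the null, (6) and (7) give $\mathbb ET^2\le C\sigma^2/N^2$ and $\mathbb EV\le C\sigma^2$. Hence the two thresholds are at most $C_1\sigma/N$ and $C_1\sigma^2$.

Now let $P$ be arbitrary and choose $C_2$ large. By (6), $\rho_Q\le C_2\sigma$ with probability at least $1-\eta/2$. Condition on such a grid, and suppose (5) fails.

If $\rho_P>C_2\sigma$, the mean of $V$ is more than twice its threshold, and its ratio $\rho/(N\theta)$ is at most $C/C_2$. If $\rho_P\le C_2\sigma$, the mean of $T$ is more than twice its threshold for large $C_*$, and its ratio is at most $4C_2/C_*$. In either case, (7) and Chebyshev's inequality give rejection with conditional probability at least $1-\eta/2$. ∎

### A.3 Cores and Faces

A *grid box* is a product of runs of cells. It is *$t$-small* if its $j$th side has at most $2^{L_j-t_j}$ cells for every $j$.

Split each side of a $t$-small box into its maximal dyadic subintervals. There are at most two of each depth, and all depths are at least $t_j$. The box is thus a disjoint union of dyadic boxes $B$, with shapes $s(B)\ge t$, such that
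$$\sum_B\frac1{w(s(B)-t)}\le\Big(2\sum_{u\ge0}(1+u)^{-2}\Big)^d\le C. \tag{8}$$

**Lemma 2.** *If $G_1,\dots,G_m$ are disjoint grid boxes, each $t$-small for some $t\in\mathcal F$, then $\sum_i|\nu(G_i)|\le C\sqrt m\,\|\nu\|_{\mathcal F}$.*

*Proof.* The dyadic pieces are distinct because the $G_i$ are disjoint. Apply Cauchy–Schwarz and (8). ∎

The next lemma is stated for axis 1 and holds for any random axis. Let $\mathcal G$ be the $\sigma$-field generated by the blocks of axis 1 and the grids of the other axes.

**Lemma 3.** *Let $t=(L_1,t')$. Consider at most $m$ disjoint, $\mathcal G$-measurable sets $I_i\times G_i$, where $I_i$ is an interval inside a block $J_i$ and $G_i$ is a $t'$-small grid box on the other axes. Put $\tau=\sum_iQ(J_i\times G_i)$. With probability at least $1-\eta$,*
$$\sum_i|\nu(I_i\times G_i)|\le C\sqrt m\,\|\nu\|_t+C\min\Big\{\tau,\ \Big[m\tau\big(\|\nu\|_t^2+2^{-|t|/2}/N_1\big)\Big]^{1/3}\Big\}.$$

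*Proof.* **Step 1: reduction to deficits.** Split each $G_i$ into dyadic boxes $D$ as in (8). Write $w_D=w(s(D)-t')$ and $q_D=Q([0,1]\times D)$.

Call $(J,D)$ *active* if, for some $i$, we have $J=J_i$ and $D$ is a piece of $G_i$. If there are $r$ such indices, their intervals $I_i$ are disjoint. Together with the gaps, they partition $J$ into at most $2r+1\le3r$ intervals. Let $\Pi$ consist of the triples $(J,D,I)$ with $(J,D)$ active and $I$ in this partition. Then
$$\sum_\Pi1/w_D\le Cm,\qquad\sum_\Pi|J|q_D\le3\tau. \tag{9}$$

For each triple, put $\Delta=\max\{-\nu(I\times D),0\}$. Since $P$ is nonnegative, $\Delta\le|I|q_D$. The identity $|x|=x+2\max(-x,0)$ gives
$$\sum_i|\nu(I_i\times G_i)|\le\sum_{(J,D)\text{ active}}\nu(J\times D)+2\sum_\Pi\Delta.$$
Each $J\times D$ is a union of two dyadic boxes that have weight $w_D$ in $\|\nu\|_t^2$. By Cauchy–Schwarz and (9), the first sum is at most $C\sqrt m\|\nu\|_t$. Also $\sum_\Pi\Delta\le3\tau$, which gives the first term of the minimum.

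**Step 2: a random cut exposes a deficit.** Fix a triple with $\Delta>0$, and write $I=[a,b]$. For $x\in J$, set
$$H(x)=\nu\big((J\cap[0,x])\times D\big).$$
For $x<y$, we have $H(y)-H(x)\ge-q_D(y-x)$. Since $H(a)-H(b)=\Delta$, either $H(a)\ge\Delta/2$ or $H(b)\le-\Delta/2$. Hence $|H|\ge\Delta/4$ on an open subinterval $I^*\subset I$ of length $\Delta/(4q_D)$, adjacent to $a$ or to $b$ respectively. Define
$$S=\sum_{\Pi:\,\Delta>0}w_D\Delta^2\,1\{x_J\in I^*\}.$$
For each $(J,D)$, at most one indicator is nonzero. Moreover, $H(x_J)$ is the $\nu$-mass of the dyadic box formed by $D$ and the left cell of $J$. Together with (G3), this gives
$$S\le16\|\nu\|_t^2,\qquad\mathbb E(S\mid\mathcal G)=\sum_{\Pi:\,\Delta>0}\frac{w_D\Delta^3}{4|J|q_D}. \tag{10}$$

**Step 3: concentration.** Let $\Lambda=\sum_Dw_Dq_D^2$, summed over all dyadic $D$ of shape at least $t'$. By (G1), $\mathbb E\Lambda\le C2^{-|t'|}$.

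Given $\mathcal G$, different blocks contribute independently to $S$, and the contribution of $J$ lies in $[0,|J|^2\Lambda]$. Since $\Lambda$ is independent of axis 1, (G2) yields
$$\mathbb E|S-\mathbb E(S\mid\mathcal G)|\le\mathbb E\Lambda\cdot\Big(\mathbb E\sum_J|J|^4\Big)^{1/2}\le C2^{-|t'|}N_1^{-3/2}\le C2^{-|t|/2}/N_1.$$
By Markov's inequality and (10), with probability at least $1-\eta$,
$$\mathbb E(S\mid\mathcal G)\le16\|\nu\|_t^2+C2^{-|t|/2}/N_1.$$
Finally, Hölder's inequality over the triples with $\Delta>0$ gives
$$\Big(\sum\Delta\Big)^3\le\Big(\sum\frac1{w_D}\Big)\Big(\sum|J|q_D\Big)\Big(\sum\frac{w_D\Delta^3}{|J|q_D}\Big)\le Cm\tau\,\mathbb E(S\mid\mathcal G).$$
This gives the second term of the minimum. ∎

### A.4 The Upper Bound in Theorem 1

Let $N$ be at least a sufficiently large constant times the stated rate. Then $k\le N^{5/4}$, so $\ell=\lceil\log_2k\rceil$. We have
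$$1/(2k)\le\sigma_{\mathcal F_\ell}^2\le(\ell+1)^{d-1}/k,\qquad\sigma_{\{Le_j\}}^2=1/N.$$
Every kernel is bounded by $(L+1)^{4d}$, and every family satisfies $N\sigma_{\mathcal F}\ge N^{3/8}/2$. Thus Lemma 1 applies. Outside an event of probability $(d+1)\eta$, acceptance implies (5) for every family. We assume (5) from now on.

Under the alternative, fix disjoint boxes $R_1,\dots,R_k$ with $\sum_i|\nu(R_i)|\ge\varepsilon/2$. Split every side into its core and stubs. This splits each $R_i$ into one *core* with no stub, *faces* with exactly one stub, and *corners* with at least two.

**Cores.** For a nonempty core $G$, let $\lambda(G)$ be the fraction of the $N^d$ finest dyadic boxes that it contains. Let $r$ be the coordinatewise largest shape for which $G$ is $r$-small. Then $\lambda(G)\ge2^{-|r|-d}$.

If $|r|\ge\ell$, then $G$ is $t$-small for some $t\in\mathcal F_\ell$. Otherwise, choose $t\ge r$ in $\mathcal F_\ell$ and cut $G$ into at most $2^{\ell-|r|}\le2^{\ell+d}\lambda(G)$ boxes that are $t$-small. Since $\sum_G\lambda(G)\le1$, there are at most $Ck$ boxes in total. By Lemma 2 and (5), the cores contribute at most $Cx$, where
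$$x=\{k\log^{d-1}(2k)\}^{1/4}N^{-1/2}.$$

**Faces.** For the faces with a stub on axis $j$, apply Lemma 3 with $t=Le_j$ and $m=2k$. By (G2), $\mathbb E\tau\le8k/N$. Outside an event of probability $2\eta$, these faces contribute at most $C(z+y)$, where
$$z=k^{1/2}N^{-3/4},\qquad y=\big(k\cdot(k/N)\cdot N^{-3/2}\big)^{1/3}=k^{2/3}N^{-5/6}.$$

**Corners.** For $j<j'$, the corners with stubs on both axes lie in a union $W_{jj'}$ of at most $4k$ sets of the form $\{u:u_j\in J,\ u_{j'}\in J'\}$. Here $J$ and $J'$ are blocks containing endpoints of the sides of one $R_i$. By (G2) and independence of the axes, $\mathbb EQ(W_{jj'})\le64k/N^2$.

The set $W_{jj'}$ is a union of at most $16k$ boxes of shape $Le_j+Le_{j'}$. Therefore $|\nu(W_{jj'})|\le4\sqrt k\,\|\nu\|_{Le_j}\le Cz$. The corners are disjoint, so outside an event of probability $\eta$ they contribute at most
$$\sum_{j<j'}(P+Q)(W_{jj'})\le\sum_{j<j'}\{2Q(W_{jj'})+|\nu(W_{jj'})|\}\le C(k/N^2+z).$$

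We have $k/N^2\le Cx^4$ and $z\le Cx^{2/5}y^{3/5}$. Hence, outside an event of probability $(3d+2)\eta$, acceptance implies $\varepsilon/2\le C(x+y)$. This contradicts the choice of $N$. ∎

### A.5 Proof of Corollary 1

Use the families $\{Le_j\}$ at total level $\alpha/2$. Also use every $\mathcal F_\ell$ with $0\le\ell\le2L$, giving each of its two statistics level $\alpha/\{8(\ell+1)^2\}$. The total level is at most $\alpha$.

The proof of Lemma 1 holds for $\mathcal F_\ell$ with $\sigma$ replaced by $(\ell+1)\sigma$. In Section A.4, this multiplies $x$ by $\sqrt{\ell+1}$ and changes nothing else, which gives the stated rate. Every dependent law has $\|\nu\|_{\mathcal A_1}>0$, and $\eta$ is arbitrary, so the power tends to one. ∎

### A.6 The Upper Bounds in Theorems 2 and 3

Let $N$ be at least a large constant times (4), and put $\Gamma=N/\sqrt{kK}$. Let $N_1$ be the largest power of two not exceeding $\min(N,\Gamma k)$, and set $t_1=\min(L_1,\lceil\log_2k\rceil)$. Choose the other parameters as follows.

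- For Theorem 2, take $t'=L_2$ on the label axis.
- For Theorem 3, take $t'=(\lceil\log_2k_j\rceil)_{j\ge2}$. Let $N_j$ be the largest power of two not exceeding $\Gamma k_j$. Since $k_j\le\sqrt{kK}$, we have $N_j\le N$.

Run the test with the two singleton families $\{(t_1,t')\}$ and $\{(L_1,t')\}$. Both kernels are bounded by $(1+\log_2\Gamma)^{3d}$. Also $K\le2^{|t'|}\le2^dK$ and $N_1K\le N^2/\Gamma$, so both families satisfy $N\sigma\ge c\sqrt\Gamma$. Lemma 1 applies, and we may again assume (5).

Fix witnessing boxes with total discrepancy at least $\varepsilon/2$. For Theorem 2, equation (3) provides at most $k$ disjoint intervals for each label.

For Theorem 3, discard the parts of the table cells that have a stub on an axis $j\ge2$. Both $P$ and $Q$ have uniform marginals, so by (G2) these parts have expected $(P+Q)$-mass at most $C\sum_{j\ge2}k_j/N_j\le C/\Gamma$. Cut the remaining intervals on axis $j$ at the dyadic endpoints of depth $\lceil\log_2k_j\rceil$. This leaves at most $3k_j$ runs on that axis.

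In both cases, we now have at most $3^dK$ disjoint $t'$-small boxes on the other axes. Each carries at most $k$ disjoint intervals of axis 1. Put
$$x=\Gamma^{-1/2},\qquad y=k^{2/3}K^{1/6}N^{-5/6},\qquad z=(kK/N)^{1/2}(N_1K)^{-1/4}.$$

Cut the cores of these intervals at the dyadic endpoints of depth $t_1$. This gives at most $CkK$ boxes that are $(t_1,t')$-small. Since $2^{t_1}\ge\min(k,N_1)$, Lemma 2 and (5) bound their contribution by $C(x+z)$.

For the stubs, apply Lemma 3 with $m\le CkK$ and $\mathbb E\tau\le8k/N_1$. There are two cases.

- If $K\le k$, then $N_1=N$, and the stubs contribute at most $C(z+y)$. Since $K\le N$, we have $z=(K/N)^{1/20}x^{2/5}y^{3/5}\le x+y$.
- If $K>k$, then $N_1\ge\Gamma k/2$. The first term of the minimum bounds the contribution by $C(z+k/N_1)\le Cx$.

Thus, outside an event of probability $5\eta$, acceptance implies $\varepsilon/2\le C(x+y)$. This contradicts the choice of $N$. ∎

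## B Proofs of the Lower Bounds

We use the following observation. Suppose a $2\times2$ table of $P$-masses has diagonal entries $(1+\delta)v$ and off-diagonal entries $(1-\delta)v$. Then every product law differs from $P$ by at least $\delta v$ in some entry. Otherwise, the diagonal entries of the product law would exceed $v$ and its other entries would be below $v$, contradicting its zero determinant.

For a law $P$ on $\mathbb R\times\{1,\dots,K\}$, say that $P$ is *$(k,\varepsilon)$-far* if its label is uniform and there is a partition of $\mathbb R$ into at most $k$ intervals such that
$$\sum_{I,a}|(P-R)(I\times\{a\})|\ge\varepsilon\quad\text{for every product law }R.$$

### B.1 Hidden Thresholds

**Lemma 4.** *Let $K\ge2$ and $0<\delta\le1$, and let $m,n$ exceed an absolute constant. Suppose $n\delta\le m$ and $n^5\delta^6\le cm^4K$ for a sufficiently small absolute constant $c$. Then $n$ observations do not suffice to distinguish product laws with a uniform label from $(7m,\delta/120)$-far laws.*

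*Proof.* **Construction.** Take $b=m+4n$ sites. Each is independently *heavy*, with weight 1 and probability $4n/b$, or *light*, with weight $\mu=n\delta/m\le1$ and probability $m/b$.

Site $i$ has an independent random increasing affine map $\psi_i:[0,1]\to(i,i+1)$, specified below. It also has an independent sign function $\xi_i$ on the labels. To define it, fix $\lfloor K/2\rfloor$ disjoint pairs of labels and give each pair the values $(1,-1)$ or $(-1,1)$ by a fair coin. An unpaired label has value zero.

Let $g=1$ on $[0,1/2)$ and $g=-1$ on $[1/2,1]$. To draw from $P$, choose a site in proportion to its weight and output $(\psi_i(u),a)$. Under the null, $(u,a)$ is uniform. Under the alternative, it has density $1+g(u)\xi_i(a)$ relative to the uniform law at a light site, and is uniform at a heavy site. The label is always uniform, and every null law is a product.

With probability close to one, there are between $2n$ and $8n$ heavy sites and between $m/2$ and $2m$ light sites. The total weight $w$ then lies in $[2n,10n]$. Each light site and pair of labels gives a $2\times2$ table with entries $2v$ and $0$, where $v=\mu/(2Kw)$. The discrepancy from every product law is therefore at least
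$$(m/2)\lfloor K/2\rfloor v\ge\delta/120.$$
The halves of the light sites and the gaps between them form at most $7m$ intervals.

Now observe a Poisson$(w)$ number of points. The sites then produce independent data, and there are at least $n$ points with probability close to one. A successful test would imply that the null and alternative mixtures have total variation distance at least $1/4$. We show that they do not.

**Hiding positions.** Let $\psi_i$ be the map $u\mapsto\beta+e^\gamma u$, followed by a fixed rescaling into $(i,i+1)$. Here $\gamma$ is uniform on $[0,\omega]$, and $\beta$ is independent and uniform on $[0,e^{2\omega}]$. For fixed $u<u'$, the two observed positions are in one-to-one correspondence with
$$(\beta+e^\gamma u,\ \gamma+\log(u'-u)).$$
The law of this pair is within $e^{-\omega}+|\log(u'-u)|/\omega$ of the law of $(\beta,\gamma)$ in total variation. For a single point, the corresponding bound is $e^{-\omega}$.

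Summarize a site by its number $r$ of points, together with the following:

- if $r\le2$, the labels in increasing order of $u$;
- if $r\ge3$, all the pairs $(u,a)$.

When $r\ge3$, the observed data can be simulated exactly from the summary by drawing $\psi_i$. When $r\le2$, the bounds above and bounded convergence give a simulation, common to both hypotheses, whose error tends to zero as $\omega\to\infty$. There are finitely many sites, so it suffices to compare the summaries.

**Comparing summaries.** The count $r$ has the same law under both hypotheses. For $r\le1$, the summaries also agree. For $r=2$, averaging the density at a light site over $\xi$ gives $1+g(u)g(u')\mathbb E[\xi(a)\xi(a')]$. Since $\iint_{u<u'}g(u)g(u')\,du\,du'=0$, the ordered labels remain uniform.

For $r\ge3$, the density at a light site is $f_r=\mathbb E_\xi\prod_{l\le r}\{1+g(u_l)\xi(a_l)\}$. Let $\zeta=K^{-1}\sum_a\xi(a)\xi'(a)$, where $\xi'$ is an independent copy of $\xi$. Then $\mathbb E\zeta=0$, $|\zeta|\le1$ and $\mathbb E\zeta^2\le2/K$. Hence
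$$\int(f_r-1)^2=\mathbb E(1+\zeta)^r-1\le2^{r+1}/K.$$

A site has $r$ points with probability at least $4n/(e\,b\,r!)$. It is light and has $r$ points with probability at most $m\mu^r/(b\,r!)$. The $\chi^2$ divergence for one site is thus at most
$$\sum_{r\ge3}\frac{e\,m^2\mu^{2r}}{4nb\,r!}\cdot\frac{2^{r+1}}K\le\frac{Cm^2\mu^6}{nbK}.$$
For all $b$ sites, it is at most $\exp\{Cn^5\delta^6/(m^4K)\}-1$. For small $c$ and large $\omega$, the total variation distance is below $1/4$. ∎

### B.2 The Lower Bounds in Theorems 2 and 3

Write $n_1$ and $n_2$ for the two terms in (4). We show that distinguishing product laws with a uniform label from $(k,\varepsilon)$-far laws requires $\Omega(n_1+n_2)$ observations.

Cut $[0,1]$ into $m=\lfloor k/2\rfloor$ equal intervals and pair the labels. On each interval and pair, perturb the uniform density by a $2\times2$ checkerboard of height $\delta=6\varepsilon$, with an independent random sign. The resulting law is $(k,\varepsilon)$-far, since $m\lfloor K/2\rfloor\cdot\delta/(2mK)\ge\varepsilon$.

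For independent draws $f,f'$ of this density, the divergence of the $n$-sample mixture from the uniform law satisfies
$$1+\chi^2=\mathbb E\{1+\langle f-1,f'-1\rangle\}^n\le\mathbb Ee^{n\langle f-1,f'-1\rangle}. \tag{11}$$
The right side is at most $\cosh\{2n\delta^2/(mK)\}^{mK/2}\le e^{n^2\delta^4/(mK)}$. Thus $\Omega(n_2)$ observations are necessary.

It remains to consider $n_1\ge C_1n_2$ for a large constant $C_1$. Since $n_1/n_2=(k/K)^{3/10}\varepsilon^{4/5}$, both $k$ and $n_1$ are then large, and $K\le k\varepsilon$. In particular, $n_1\le k/\varepsilon$. Lemma 4 applies with $m=\lfloor k/7\rfloor$, $\delta=120\varepsilon$ and $n=\lfloor c'n_1\rfloor$, where the small constant $c'$ is chosen before $C_1$.

By (3), every $(k,\varepsilon)$-far law is an alternative in (2). This proves Theorem 2.

For Theorem 3, identify the labels with $\prod_{j\ge2}\{1,\dots,k_j\}$. A uniform label has independent coordinates, so the null laws become $d$-fold products. The alternatives are $\varepsilon$-far from every product law in the table distance. ∎

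### B.3 The Lower Bound in Theorem 1

Keeping the $k$ largest terms of a sum shows that
$$\|\nu\|_{\mathcal A_k}\ge(k/k')\|\nu\|_{\mathcal A_{k'}}\quad\text{for }k\le k'. \tag{12}$$
Apply Section B.2 with $K=2$ and $\max(k,2)$ intervals, append $d-2$ constant coordinates, and use (12). This gives the lower bound $\Omega(k^{4/5}/\varepsilon^{6/5})$.

For the second term, let $\ell$ be the smallest integer such that $m=4^\ell\ge k$ and $b=2^\ell\ge M$, where $M=\binom{\ell+d-1}{d-1}$. Then $m\le Ck$ and $M\ge c\log^{d-1}(2k)$.

Cut $[0,1]^d$ into $b$ equal slabs along axis 1. In each slab, independently choose one of the $M$ nonnegative integer vectors $t$ with $|t|=\ell$, uniformly at random. Tile the slab by $b$ boxes with side lengths $2^{-\ell-t_1},2^{-t_2},\dots,2^{-t_d}$.

For a tile $B$, let $h_B$ be the product over all axes of the functions equal to $1$ and $-1$ on the two halves of the corresponding side, and zero outside it. With independent random signs and $0<\delta\le1$, set
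$$f=1+\delta\sum_B\pm h_B.$$
This density has uniform marginals. Each tile contains $2^{d-2}$ disjoint $2\times2$ tables with $v=2^{-d}/m$. Hence $f$ is $\delta/4$-far from every product law in $\mathcal A_{2^dm}$. By (12), it is $\varepsilon$-far in $\mathcal A_k$ when $\delta=C\varepsilon$.

The functions $h_B$ of distinct tiles are orthogonal, being distinct tensor Haar functions. Two independent draws choose the same vector $t$ in a given slab with probability $1/M$. Therefore (11) gives
$$1+\chi^2\le\left(1+\frac{\cosh(n\delta^2/m)^b-1}M\right)^b\le\exp\left\{\frac bM\Big(e^{n^2\delta^4/(2mb)}-1\Big)\right\}.$$
If $n^2\delta^4\le cmM$ with $c\le1$, the right side is at most $e^c$, because $M\le b$. For small $c$, no test succeeds. Thus $\Omega(\sqrt{k\log^{d-1}(2k)}/\varepsilon^2)$ observations are necessary. ∎
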